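# Proof: Minimax-Optimal Sampling for Aggregation Queries with Expensive Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dataset is divided into $K$ strata, and the mean of the records satisfying a predicate must be estimated from $N=KN_1+N_2$ predicate evaluations made in two stages. Kang et al. (2021a) bound the mean squared error (MSE) of their algorithm ABae by $O(N_1^{-1}+N_2^{-1}+N_1^{1/2}N_2^{-3/2})$, treating $K$ and the overall positive rate as constants. We determine the two-stage minimax MSE, up to absolute constants, for every $K$ and every collection of positive rates $p_1,\dots,p_K$. Whenever $N_2\ge K\max(N_1,2)$, it is of order

$$
\frac1{(\sum_kp_k)^2}\min_{A\subseteq[K]}\left\{\frac{\big(\sum_{k\in A}\sqrt{p_k}\big)^2+K\sum_{k\in A}p_k(1-p_k)^{N_1}}{N}+\Big(\sum_{k\notin A}p_k\Big)^2\right\}.
$$

One algorithm attains this for all rates simultaneously, assuming only second moments. With an arbitrarily small fixed percentage of extra budget, it also matches, up to a constant factor, every fully sequential algorithm that is told the rates up to their order. The MSE of ABae can exceed the optimum by a factor of order $K$.

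| Symbol | Description |
|---|---|
| $K$ | number of strata; $[K]=\{1,\dots,K\}$ |
| $p_k$ | probability that a draw from stratum $k$ matches |
| $\mu_k,\ \sigma_k^2$ | mean and variance of a matching value in stratum $k$ |
| $P$ | $\sum_kp_k$ |
| $\mu$ | the target, $\sum_kp_k\mu_k/P$ |
| $N_1,\ N_2,\ N$ | Stage 1 draws per stratum, Stage 2 budget, total budget |
| $B_k$ | Stage 1 matches in stratum $k$ |
| $p(A),\ s(A)$ | $\sum_{k\in A}p_k$ and $\sum_{k\in A}\sqrt{p_k}$ |
| $M_\ell(A)$ | $\sum_{k\in A}p_k(1-p_k)^\ell$ |
| $\Psi(\ell,N)$ | the error rate defined in (2) |

*Table 1: Notation.*

## 1 Setup

We use the sampling model of Kang et al. (2021a). There are $K$ strata of equal size. A draw from stratum $k$ reveals a predicate bit $O\sim\mathrm{Bernoulli}(p_k)$. If $O=1$, the draw is a *match* and also reveals a value $X$ with mean $\mu_k$ and variance $\sigma_k^2$. Otherwise we put $X=0$. Draws are independent, and identically distributed within a stratum. The MSE of an estimate $\hat\mu$ is $\mathbb E(\hat\mu-\mu)^2$.

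Our only assumptions are

$$
P>0,\qquad \mu_k^2+\sigma_k^2\le1\quad\text{for all }k. \tag{1}
$$

The second fixes the unit of measurement. The algorithm below is scale equivariant and does not need to know this unit.

Theorem 1 of Kang et al. (2021a), also stated in Kang et al. (2021b), gives the bound quoted in the abstract. It assumes subgaussian values, a constant lower bound on $P$, fixed $K$, and $N_2=\omega(N_1^{3/4})$, and it excludes a failure event in Stage 1. Russo et al. (2023) prove an $O(1/N)$ bound of the same kind for streams. Such bounds do not measure the benefit of adaptive allocation, since uniform sampling also has error $O(1/N)$ when $K$ and $P$ are constants.

Sharper results are available when the weights of the strata are known (Étoré and Jourdain, 2010; Carpentier et al., 2015; Morikawa et al., 2026). They compare with the Neyman allocation asymptotically or up to an additive regret. Here the weights $p_k/P$ are unknown, and we allow any number of strata to be so rare that no match is ever seen in them.

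## 2 Algorithm

Algorithm 1, which we call Trim, has the same two-stage form as ABae. It changes the allocation, and it discards one match before averaging.

> **Algorithm 1 (Trim).** Inputs: integers $N_1\ge1$ and $N_2\ge2K$, and $\alpha\in(0,1]$.
>
> 1. Make $N_1$ draws from each stratum, and let $B_k$ count the matches in stratum $k$.
> 2. Let $\tilde\mu$ be the average of all matching values, or $0$ if there are none. Let $\hat v_k$ be the empirical variance, with divisor $N_1$, of $O(X-\tilde\mu)$ in stratum $k$.
> 3. Reading a ratio with zero denominator as $1/K$, set
> $$\hat T_k=\frac{\alpha}{2K}+\frac\alpha2\cdot\frac{\sqrt{B_k}}{\sum_j\sqrt{B_j}}+(1-\alpha)\frac{\sqrt{\hat v_k}}{\sum_j\sqrt{\hat v_j}}.$$
> 4. Make $n_k=\lceil(N_2-K)\hat T_k\rceil$ fresh draws from stratum $k$. Give each such draw $i$ the weight $a_i=O_i/n_k$.
> 5. Replace the single largest weight by zero, breaking ties by order of drawing. Call the resulting weights $a_i'$.
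> 6. Return $\hat\mu=\sum_ia_i'X_i/\sum_ia_i'$, or $0$ if the denominator vanishes.

Since $\sum_k\hat T_k=1$ and $N_2\ge2K$, every outcome of Stage 1 satisfies

$$
\sum_kn_k\le N_2,\qquad n_k\ge\frac{N_2\hat T_k}{2}\ge\frac{\alpha N_2}{4K}.
$$

The uniform term in Step 3 is defensive sampling (Hesterberg, 1995), which Russo et al. (2023) also use. Step 5 is related to truncated importance sampling (Ionides, 2008) and adaptive winsorization (Orenstein, 2018). We will show that deleting one weight is, up to a constant, as good as ignoring the best set of strata chosen with knowledge of $p$.

## 3 Analysis (Benchmark Error Rates)

Suppose first that $p$ is known. With $n_k$ draws from stratum $k$, the sum $\sum_{k\in A}p_k\mu_k$ can be estimated with variance at most $\sum_{k\in A}p_k/n_k$. Apart from rounding, the best allocation of $N$ draws makes this $s(A)^2/N$. Ignoring the other strata adds a squared bias of at most $p(A^c)^2$. For $A=[K]$, division by $P^2$ gives the oracle error of Kang et al. with $\sigma_k=1$. A tradeoff over subsets of this form appears in Ma et al. (2021), for known weights and a fixed sampling policy.

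When $p$ is unknown, one more term is needed. Define

$$
\Psi(\ell,N)=\frac1{P^2}\min_{A\subseteq[K]}\left\{\frac{s(A)^2+KM_\ell(A)}{N}+p(A^c)^2\right\}. \tag{2}
$$

The quantity $M_\ell(A)$ is the expected total rate of the strata in $A$ that show no match in $\ell$ draws. It is an analogue of the missing mass of Good (1953).

**Proposition 3.1.** *The function $\Psi(\ell,N)$ is nonincreasing in both arguments, and*

$$
\Psi(\ell,N)\le\min\Big\{1,\frac{2K}{NP}\Big\}.
$$

*Moreover, for any partition $[K]=H\cup L$, with $\eta=p(L)$ and $u=N/K$,*

$$
P^2\Psi(\ell,N)\le\frac{2s(H)^2}{N}+\frac{M_\ell(H)}u+3\eta\min\{\eta,1/u\}. \tag{3}
$$

*Proof.* Monotonicity is immediate. For the first bound, take $A=\emptyset$ or $A=[K]$, and use $s(A)^2\le Kp(A)$ and $M_\ell(A)\le p(A)$.

For (3), take $A=H$ if $\eta\le1/u$. Otherwise take $A=[K]$, and use $s([K])^2\le2s(H)^2+2K\eta$ and $M_\ell([K])\le M_\ell(H)+\eta$. ∎

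A second benchmark concerns a fixed instance and a growing budget. Let

$$
v_k=\operatorname{Var}_k\big(O(X-\mu)\big)=p_k\sigma_k^2+p_k(1-p_k)(\mu_k-\mu)^2,
\qquad V^*=\frac{(\sum_k\sqrt{v_k})^2}{P^2}.
$$

By the classical linearization of a ratio, $V^*/N$ is the asymptotic variance of the stratified ratio estimator under its Neyman allocation (Cochran, 1977). The last term in Step 3 targets this allocation. The second summand of $v_k$ is the cost of estimating the weights, which the ABae allocation $\sqrt{p_k}\sigma_k$ leaves out.

## 4 Analysis

This section shows that the MSE of Trim, averaged over both stages, is at most a constant times $\alpha^{-1}(N/N_2)\Psi(N_1,N)$. For $A\subseteq[K]$, put

$$
W(A)=\sum_{k\in A}\frac{p_k}{n_k}.
$$

The proof has two steps.

1. Bound the expectation of $W(A)$ over Stage 1.
2. For any fixed allocation, bound the error of Stage 2 in terms of $W(A)+p(A^c)^2$.

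### 4.1 Constants

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. They do not depend on $K$, the instance, the budgets, or any other parameter. We write $\|Z\|=(\mathbb EZ^2)^{1/2}$.

### 4.2 Stage 1

**Lemma 4.1 ($B_k$ Moment Bounds).** *For every $k$, we have $\mathbb E\sqrt{B_k}\le\min\{\sqrt{N_1p_k},N_1p_k\}$. If $p_k>0$, then*

$$
\mathbb E\big[B_k^{-1/2}\mathbf 1\{B_k\ge1\}\big]\le\sqrt{\frac2{N_1p_k}}.
$$

*Proof.* The first claim follows from Jensen's inequality and $\sqrt{B_k}\le B_k$. For the second, use $1/B_k\le2/(B_k+1)$ on $\{B_k\ge1\}$, then Jensen's inequality and Lemma 6.1. ∎

**Lemma 4.2 ($W(A)$ Upper Bound).** *For every $A\subseteq[K]$,*

$$
\mathbb EW(A)\le\frac4{\alpha N_2}\Big(2s(A)^2+KM_{N_1}(A)+N_1p(A^c)^2\Big).
$$

*Proof.* Use the first term of $\hat T_k$ when $B_k=0$, and the second when $B_k\ge1$. This gives

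$$
\frac{\alpha N_2}4\cdot\frac{p_k}{n_k}\le Kp_k\mathbf 1\{B_k=0\}+p_k\mathbf 1\{B_k\ge1\}\Big(1+\sum_{j\ne k}\frac{\sqrt{B_j}}{\sqrt{B_k}}\Big).
$$

The expectations of the first term sum over $A$ to $KM_{N_1}(A)$.

For the second term, fix $k\in A$ with $p_k>0$. The counts $B_j$ are independent. Apply Lemma 4.1, bounding $\mathbb E\sqrt{B_j}$ by $\sqrt{N_1p_j}$ for $j\in A$ and by $N_1p_j$ for $j\notin A$. The expectation is at most

$$
p_k+\sqrt{2p_k}\Big(s(A)-\sqrt{p_k}+\sqrt{N_1}\,p(A^c)\Big)
\le\sqrt{2p_k}\Big(s(A)+\sqrt{N_1}\,p(A^c)\Big).
$$

Sum over $k\in A$, and use $\sqrt2xy\le x^2/2+y^2$ and $\sqrt2+1/2\le2$. ∎

### 4.3 Stage 2

In this subsection we condition on Stage 1, so the $n_k$ are fixed. Let $\mathcal O$ be the $\sigma$-field generated by the Stage 2 predicate bits. The weights $a_i$ and $a_i'$ are $\mathcal O$-measurable. A maximum over an empty set is zero.

**Lemma 4.3 (Removing the Largest Term).** *Let $z_1,\dots,z_n$ be independent, nonnegative and integrable, and let $\Gamma=\sum_iz_i-\max_iz_i$. Then $\|\Gamma\|\le\sum_i\mathbb Ez_i$.*

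*Proof.* Write $S=\sum_iz_i$. Since $S-z_i\ge\Gamma$ for each $i$,

$$
\Gamma^2\le S\Gamma\le\sum_iz_i(S-z_i)=\sum_{i\ne j}z_iz_j.
$$

Take expectations and use independence. ∎

**Lemma 4.4 (Trimmed Sum Upper Bound).** *Suppose $\mathbb E_k[g(X)^2\mid O=1]\le z^2$ in each stratum with $p_k>0$, and let $\theta=\sum_k\mathbb E_k[Og(X)]$. For every $A\subseteq[K]$,*

$$
\Big\|\sum_ia_i'g(X_i)-\theta\Big\|\le z\Big(3\sqrt{W(A)}+2p(A^c)\Big).
$$

*Proof.* Let $w_i\ge0$ be any $\mathcal O$-measurable weights that vanish when $O_i=0$. The conditional Minkowski inequality gives

$$
\mathbb E\Big[\Big(\sum_iw_ig(X_i)\Big)^2\,\Big|\,\mathcal O\Big]\le z^2\Big(\sum_iw_i\Big)^2. \tag{4}
$$

Let $I$ index the draws from strata in $A$, and let $a_*=\max_{i\in I}a_i$. Then $\mathbb Ea_*^2\le\sum_{i\in I}\mathbb Ea_i^2=W(A)$. Decompose the error as

$$
\Big(\sum_{i\in I}a_ig(X_i)-\theta\Big)-\sum_{i\in I}(a_i-a_i')g(X_i)+\sum_{i\notin I}a_i'g(X_i).
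$$

The first part has variance at most $z^2W(A)$, and its mean has absolute value at most $zp(A^c)$. Its norm is therefore at most $z(\sqrt{W(A)}+p(A^c))$.

The weights in the second part sum to at most $a_*$. By (4), its norm is at most $z\sqrt{W(A)}$.

For the third part, let $\Gamma=\sum_{i\notin I}a_i-\max_{i\notin I}a_i$. If the discarded draw lies outside $I$, then $\sum_{i\notin I}a_i'=\Gamma$. If it lies in $I$, then $\max_{i\notin I}a_i\le a_*$. In both cases $\sum_{i\notin I}a_i'\le\Gamma+a_*$. Lemma 4.3 gives $\|\Gamma\|\le p(A^c)$, so by (4) the third part has norm at most $z(p(A^c)+\sqrt{W(A)})$.

Adding the three bounds proves the lemma. ∎

**Lemma 4.5 ($\hat\mu$ Error Upper Bound).** *For every $A\subseteq[K]$,*

$$
\mathbb E\big[(\hat\mu-\mu)^2\mid\text{Stage 1}\big]\le\frac{208}{P^2}\Big(W(A)+p(A^c)^2\Big).
$$

*Proof.* Put $D=\sum_ia_i'$ and $R=\sum_ia_i'(X_i-\mu)$. Then $R=D(\hat\mu-\mu)$, even if $D=0$. Hence

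$$
P(\hat\mu-\mu)=R+(P-D)(\hat\mu-\mu). \tag{5}
$$

By (1), we have $|\mu|\le1$ and $\mathbb E_k[(X-\mu)^2\mid O=1]\le4$. Applying (4) with $w_i=a_i'/D$ when $D>0$, and using $\hat\mu=0$ otherwise, gives

$$
\mathbb E[(\hat\mu-\mu)^2\mid\mathcal O]\le4. \tag{6}
$$

Since $D$ is $\mathcal O$-measurable, (5) and (6) imply $P\|\hat\mu-\mu\|\le\|R\|+2\|D-P\|$.

Apply Lemma 4.4 to $g(x)=x-\mu$, with $z=2$ and $\theta=0$, and to $g=1$, with $z=1$ and $\theta=P$. We obtain

$$
P\|\hat\mu-\mu\|\le4\big(3\sqrt{W(A)}+2p(A^c)\big).
$$

Square this and use $(3x+2y)^2\le13(x^2+y^2)$. ∎

### 4.4 Final Result

**Theorem 1.** *Assume (1). For all $K\ge1$, $N_1\ge1$, $N_2\ge2K$ and $\alpha\in(0,1]$, Trim makes at most $N=KN_1+N_2$ draws and satisfies*

$$
\mathbb E(\hat\mu-\mu)^2\le\frac{1664}{\alpha}\cdot\frac N{N_2}\cdot\Psi(N_1,N).
$$

*In addition, conditionally on any outcome of Stage 1, its MSE is at most $832K/(\alpha PN_2)$.*

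*Proof.* Fix $A$. By Lemma 4.2 and $N_1+N_2\le N$,

$$
\mathbb EW(A)+p(A^c)^2\le\frac{8N}{\alpha N_2}\left(\frac{s(A)^2+KM_{N_1}(A)}N+p(A^c)^2\right).
$$

Average Lemma 4.5 over Stage 1 and minimize over $A$. For the last claim, apply Lemma 4.5 with $A=[K]$ and use $W([K])\le4KP/(\alpha N_2)$. ∎

For constant $K$ and $P$, the last claim already gives $O(N_2^{-1})$, with no failure event, subgaussian assumption, or growth condition relating $N_1$ and $N_2$. The main content is the first claim, whose dependence on $p$, $K$ and $N_1$ is shown to be optimal in Section 5.

### 4.5 Asymptotic Constant

Trim also adapts to unequal variances. Asymptotic guarantees of this type are familiar in adaptive stratification (Étoré and Jourdain, 2010). We record one to show that the same algorithm can have it together with Theorem 1.

**Corollary 4.1.** *Fix an instance satisfying (1), and fix $\alpha<1$. As $N_1,N_2\to\infty$ at any relative speed,*

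$$
\limsup N_2\,\mathbb E(\hat\mu-\mu)^2\le\frac{V^*}{1-\alpha}.
$$

*Proof.* Condition on Stage 1 and put $m=\alpha N_2/(4K)$, so that every weight is at most $1/m$. The untrimmed sum $\sum_ia_i(X_i-\mu)$ has mean zero and variance $\sum_kv_k/n_k$. By (4),

$$
\|R\|\le\Big(\sum_kv_k/n_k\Big)^{1/2}+2/m.
$$

Fix $\delta\in(0,P)$. When $m\ge2/\delta$, Lemma 6.2 applied to $\sum_ia_i$ gives $\Pr(|D-P|>\delta)\le2e^{-\delta^2m/(2K)}$. Also $|D-P|\le K$ always. Thus (5) and (6) yield

$$
(P-\delta)\|\hat\mu-\mu\|\le\Big(\sum_kv_k/n_k\Big)^{1/2}+\frac2m+2\sqrt2\,Ke^{-\delta^2m/(4K)}.
$$

The last two terms are deterministic and $o(N_2^{-1/2})$. This settles the case in which all $v_k$ vanish.

Otherwise, the law of large numbers for $O$, $OX$ and $OX^2$ gives $\tilde\mu\to\mu$ and $\hat v_k\to v_k$ in probability. Therefore

$$
N_2\sum_k\frac{v_k}{n_k}\le\frac{(\sum_k\sqrt{v_k})^2}{1-\alpha}+o_{\Pr}(1).
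$$

The left side never exceeds $4K\sum_kv_k/\alpha$. Square the preceding error bound, average over Stage 1 by bounded convergence, and let $\delta\to0$. ∎

## 5 Optimality

### 5.1 Lower Bound

A *sequential algorithm* makes at most $N$ draws, choosing each stratum from the earlier observations and an independent random seed. A *two-stage algorithm* first makes $N_1$ draws per stratum and then fixes all its remaining draws. Either kind may compute its estimate in any way, so sample reuse is allowed.

Let $\mathcal P(p)$ be the set of instances that satisfy (1) and whose rates are a permutation of $p$. Write $\mathcal R_2(p;N_1,N)$ and $\mathcal R_{\rm seq}(p;N)$ for the minimax MSE over $\mathcal P(p)$ among two-stage and sequential algorithms. The algorithms in these definitions may depend on $p$.

**Overview.** We bound the three terms of (3) separately, using priors under which all matching values are $\pm1$. Comparison with a method that knows the instance up to relabeling follows Orlitsky and Suresh (2015) and Valiant and Valiant (2016). Swapping arms to obtain lower bounds over permutations is an idea used by Simchowitz et al. (2017).

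**Notation.** Fix an algorithm with $N\ge K$, and let $r$ be $P^2$ times its worst MSE over $\mathcal P(p)$. Put $u=N/K$. We treat two cases together.

- In the two-stage case, set $\varepsilon=1$ and $\ell=N_1$, where $1\le N_1\le u$.
- In the sequential case, take any $\varepsilon\in(0,1]$ and set $\ell=(1+\varepsilon)u$.

Define

$$
\tau=\frac{\varepsilon^2}{2^{13}u},\qquad H=\{k:p_k>\tau\},\qquad L=[K]\setminus H,\qquad\eta=p(L).
$$

We now call the indices of $p$ *types*. A uniformly random permutation $\pi$ assigns the types to the strata. Type $k$ carries an infinite sequence of independent $\mathrm{Bernoulli}(p_k)$ bits, read by its successive draws, and a sequence of values, read by its successive matches. The permutation, the bits, the seed, and the array of values with its prior parameters are mutually independent.

In this subsection, $n_k$ and $b_k$ are the total numbers of draws and matches of type $k$. Whether a bit is read does not depend on that bit, so $\mathbb Eb_k=p_k\mathbb En_k$.

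Let $\mathcal G$ be generated by $\pi$, the seed, all bits, and the observed values. The estimate is $\mathcal G$-measurable, so under any prior on the values,

$$
r\ge\mathbb E\operatorname{Var}(P\mu\mid\mathcal G). \tag{7}
$$

Finally, let $n_j^{(k)}$ be the number of draws of type $j$ when the algorithm is rerun with all bits of type $k$ replaced by zeros. This rerun uses neither the bits nor the values of type $k$. We have $b_k=0$ exactly when the first $n_k^{(k)}$ bits of type $k$ are zero. Hence, for $x>0$,

$$
\Pr(b_k=0)\ge(1-p_k)^x\Pr(n_k^{(k)}\le x). \tag{8}
$$

**Lemma 5.1 ($n_k^{(k)}$ Upper Bound).** *Suppose $d\ge1$ types other than $k$ have rate at most $\rho$. For $0<x\le y$,*

$$
\Pr(n_k^{(k)}>x)\le y\rho+\frac Nd\Big(\frac1x+\frac1y\Big). \tag{9}
$$

*For a two-stage algorithm, we also have*

$$
\Pr(n_k^{(k)}>x)\le N_1\rho+\frac N{dx}. \tag{10}
$$

*Proof.* One of the $d$ types, say $j$, satisfies $\mathbb En_j^{(k)}\le N/d$. Let $n_j^0,n_k^0$ be the counts in a further rerun in which the bits of both $j$ and $k$ are zero. Exchanging the positions of these two types changes no observation in that run, so $n_j^0$ and $n_k^0$ have the same distribution.

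Let $E$ be the event that the first $\lfloor y\rfloor$ bits of type $j$ are zero. It is independent of $(n_j^0,n_k^0)$, and $\Pr(E^c)\le y\rho$. On $E$, the two reruns agree up to and including any request for draw number $\lfloor y\rfloor+1$ of type $j$. Two facts follow on $E$:

- If $n_j^0\le y$, then $n_k^{(k)}=n_k^0$.
- For $w\le y$, we have $n_j^0>w$ if and only if $n_j^{(k)}>w$.

Consequently,

$$
\begin{aligned}
\Pr(n_k^{(k)}>x)&\le\Pr(E^c)+\Pr(E,\,n_k^0>x)+\Pr(E,\,n_j^0>y)\\
&=\Pr(E^c)+\Pr(E,\,n_j^0>x)+\Pr(E,\,n_j^0>y)\\
&\le y\rho+\Pr(n_j^{(k)}>x)+\Pr(n_j^{(k)}>y).
\end{aligned}
$$

Markov's inequality gives (9).

For (10), let $E$ instead require the first $N_1$ bits of type $j$ to be zero. On $E$ the two reruns have the same Stage 1, and hence the same allocation. The same calculation applies without its last term. ∎

The next two lemmas use the *independent prior*. Draw $q_1,\dots,q_K$ independently and uniformly from $[0,1]$. Given these, each value of type $k$ is independently $+1$ with probability $q_k$ and $-1$ otherwise. Thus $P\mu=\sum_kp_k(2q_k-1)$.

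Given $\pi$, the bits and the seed, a run that observes $x_k$ positive values of type $k$ has likelihood $\prod_kq_k^{x_k}(1-q_k)^{b_k-x_k}$. So given $\mathcal G$, the $q_k$ are independent Beta variables, with variances $Y_k/(b_k+3)$ in the notation of Lemma 6.3.

Let $G_k\in\mathcal G$ be any event independent of $q_k$. Since $\sqrt{Y_k}\ge2Y_k$, Lemma 6.3 gives $\mathbb E[\mathbf 1_{G_k}\sqrt{Y_k}]\ge\Pr(G_k)/3$. By Cauchy–Schwarz,

$$
\frac{\Pr(G_k)^2}9\le\mathbb E\Big[\frac{Y_k}{b_k+3}\Big]\,\mathbb E\big[\mathbf 1_{G_k}(b_k+3)\big].
$$

Substituting into (7), and omitting events of probability zero, we obtain

$$
r\ge\frac49\sum_{k\in H}\frac{p_k^2\Pr(G_k)}{\mathbb E[b_k\mid G_k]+3}. \tag{11}
$$

**Lemma 5.2 (Allocation Term Lower Bound).** *We have $r\ge c\varepsilon^2s(H)^2/N$.*

*Proof.* In (11), let each $G_k$ be the whole sample space. By $p_k>\tau$ and Cauchy–Schwarz,

$$
r\ge\frac49\sum_{k\in H}\frac{p_k}{\mathbb En_k+3/\tau}\ge\frac49\cdot\frac{s(H)^2}{N+3K/\tau}.
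$$

The claim follows because $K/\tau=2^{13}N/\varepsilon^2$. ∎

**Lemma 5.3 (Missing Mass Lower Bound).** *We have $r\ge c\varepsilon^6M_\ell(H)/u$.*

*Proof.* Since $x(1-x)^\ell\le1/\ell$ on $[0,1]$, we always have $M_\ell(H)\le K/\ell$.

*Two-stage case.* Put $\rho=1/(4N_1)$, so that $\rho\ge\tau$. If more than $K/2$ types have rate above $\rho$, then

$$
s(H)^2\ge\frac{K^2}{16N_1}\ge\frac{KM_\ell(H)}{16},
$$

and Lemma 5.2 proves the claim.

Otherwise, $\Pr(n_k^{(k)}\le16u)\ge1/2$ for every $k$. For $K\le16$ this holds because $N\le16u$. For $K>16$ it follows from (10) with $d\ge K/2-1\ge K/4$. Define

$$
G_k=\{\text{the first }N_1\text{ bits of type }k\text{ are zero},\ n_k\le16u\}.
$$

Replacing $n_k$ by $n_k^{(k)}$ does not change this event. It is therefore independent of $q_k$ and of the later bits of type $k$, and

$$
\Pr(G_k)\ge\tfrac12(1-p_k)^{N_1},\qquad\mathbb E[b_k\mid G_k]\le16up_k.
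$$

Now (11) gives $r\ge\frac29M_\ell(H)/(16u+3/\tau)\ge cM_\ell(H)/u$.

*Sequential case.* If $|H|\ge\varepsilon K/5$, then

$$
s(H)^2\ge\frac{\varepsilon^2K^2\tau}{25}\ge c\varepsilon^4KM_\ell(H),
$$

and Lemma 5.2 again proves the claim.

Otherwise $d=|L|>(1-\varepsilon/5)K$, so $N/d\le(1+\varepsilon/4)u$. For $k\in H$, apply (9) with $\rho=\tau$, $x=\ell$ and $y=10u/\varepsilon$:

$$
\Pr(n_k^{(k)}>\ell)\le\frac\varepsilon8+\frac{1+\varepsilon/4}{1+\varepsilon}+\frac\varepsilon8\le1-\frac\varepsilon8.
$$

The event $G_k=\{b_k=0\}$ is determined by $n_k^{(k)}$ and the bits of type $k$, so it is independent of $q_k$. By (8) and (11),

$$
r\ge\frac\varepsilon{54}\sum_{k\in H}p_k^2(1-p_k)^\ell\ge\frac{\varepsilon\tau}{54}M_\ell(H)\ge\frac{c\varepsilon^3M_\ell(H)}u.\qquad∎
$$

**Lemma 5.4 (Rare Strata Lower Bound).** *We have $r\ge c\varepsilon^2\eta\min\{\eta,1/u\}$.*

*Proof.* Assume $\eta>0$. If $|H|>K/2$, then $s(H)^2/N\ge K^2\tau/(4N)\ge\eta/(4u)$, because $\eta\le K\tau$. Lemma 5.2 then suffices. So assume $|L|\ge K/2$. Put $t=256u$, which gives $t\tau\le1/32$ and $(1-\tau)^t\ge31/32$.

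We use a different prior. Draw one $q$ uniformly from $[0,1]$. Given $q$, each type in $L$ independently receives a single sign, positive with probability $q$, and all its values equal that sign. All values of types in $H$ equal $1$.

Call a type *found* once it has produced a match. At the end of the run, let $F$ be the number of found types in $L$, and let $U$ be the total rate of the other types in $L$.

Given $\mathcal G$, the variable $q$ has a Beta law based on $F$ signs. Given $(\mathcal G,q)$, each unseen sign has mean $2q-1$. Hence (7), the law of total variance and Lemma 6.3 give

$$
r\ge\mathbb E\Big[\frac{4U^2Y}{F+3}\Big],\qquad\text{where }0\le Y\le\tfrac14\text{ and }\mathbb EY\ge\tfrac16. \tag{12}
$$

*Step 1: $U$ is large.* For $k\in L$ we have $\Pr(n_k^{(k)}>t)\le1/16$. If $K\le256$, this holds because $t\ge N$. Otherwise, use (9) with $x=y=t$, $\rho=\tau$ and $d\ge K/4$.

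By (8), $\Pr(b_k=0)\ge\frac{31}{32}\cdot\frac{15}{16}\ge\frac78$. Thus $\mathbb E(\eta-U)\le\eta/8$, and

$$
\Pr(U<\eta/2)\le1/4. \tag{13}
$$

*Step 2: $F$ is small.* Consider the moment before any given draw. Call a stratum *open* if its type belongs to $L$ and has not been found. Condition on the seed, the observations so far, the set of open strata, and the types of all other strata. This determines the next stratum $i$, the number of types in $L$ found so far, and the number $h_j$ of past draws from each stratum $j$.

Let $\lambda_j$ be the random rate of an open stratum $j$. The conditional probability of an assignment of the remaining types to the open strata is proportional to

$$
\prod_{j\text{ open}}(1-\lambda_j)^{h_j},
$$

since every other factor in the likelihood is the same for all such assignments. Write $\mathbb E'$ for the conditional expectation.

Suppose that $i$ is open and that at most $K/8$ types in $L$ have been found. The number of open strata $j$ with $h_j\le t$ is then at least $K/2-K/8-N/t\ge K/4$. Fix one of them. In an assignment with $\lambda_i>\lambda_j$, swapping the types at $i$ and $j$ multiplies its probability by

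$$
\Big(\frac{1-\lambda_i}{1-\lambda_j}\Big)^{h_j-h_i}\ge(1-\tau)^t\ge\frac{31}{32}.
$$

The swap is injective, so $\mathbb E'[\lambda_i\mathbf 1\{\lambda_i>\lambda_j\}]\le\frac{32}{31}\mathbb E'\lambda_j$. Adding the contribution of $\{\lambda_i\le\lambda_j\}$ gives $\mathbb E'\lambda_i\le3\mathbb E'\lambda_j$, which also holds for $j=i$. The open rates sum to at most $\eta$. Averaging over these $j$ therefore gives $\mathbb E'\lambda_i\le12\eta/K$.

Only a draw from an open stratum can find a new type in $L$. Let $F'$ count the draws that do so while at most $K/8$ such types have already been found. Summing the last bound over the draws gives $\mathbb EF'\le12\eta u$. Moreover, $F=F'$ when $F\le K/8$, and $\mathbb EF\le\sum_{k\in L}\mathbb Eb_k\le\tau N\le2^{-13}K$. By Markov's inequality,

$$
\Pr(F>96\eta u)\le\Pr(F'>96\eta u)+\Pr(F>K/8)\le\tfrac18+2^{-10}\le\tfrac14. \tag{14}
$$

*Step 3: conclusion.* By (13) and (14), the event $G=\{U\ge\eta/2,\ F\le96\eta u\}$ has probability at least $1/2$. Hence $\mathbb E[Y\mathbf 1_G]\ge\frac16-\frac18=\frac1{24}$, and (12) yields

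$$
r\ge\frac{\eta^2}{24(96\eta u+3)}\ge c\,\eta\min\{\eta,1/u\}.\qquad∎
$$

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $K\ge1$, every nonzero $p\in[0,1]^K$ and every $N\ge K$,*

$$
\begin{aligned}
\mathcal R_2(p;N_1,N)&\ge c\,\Psi(N_1,N)&&\text{for }1\le N_1\le N/K,\\
\mathcal R_{\rm seq}(p;N)&\ge c\,\varepsilon^6\,\Psi\big((1+\varepsilon)N/K,\ N\big)&&\text{for }0<\varepsilon\le1.
\end{aligned}
$$

*Both bounds hold even if matching values are restricted to $\{-1,1\}$.*

*Proof.* Lemmas 5.2, 5.3 and 5.4 bound each term of (3) by $C\varepsilon^{-6}r$. Divide by $P^2$ and take the infimum over algorithms. Both priors use only the values $\pm1$. ∎

**Corollary 5.1.** *Run Trim with $\alpha=1/2$. The following hold for every nonzero $p\in[0,1]^K$.*

1. *If $N_2\ge K\max(N_1,2)$, then*
$$
c\,\Psi(N_1,N)\le\mathcal R_2(p;N_1,N)\le\sup_{\mathcal P(p)}\mathbb E(\hat\mu-\mu)^2\le C\,\Psi(N_1,N).
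$$
2. *Let $0<\varepsilon\le1$ and let $n\ge2K/\varepsilon$ be an integer. With $N_1=\lceil(1+\varepsilon)n/K\rceil$ and $N_2=\lceil\varepsilon n\rceil$, Trim makes at most $(1+3\varepsilon)n$ draws, and*
$$
\sup_{\mathcal P(p)}\mathbb E(\hat\mu-\mu)^2\le C\varepsilon^{-7}\,\mathcal R_{\rm seq}(p;n).
$$

*Proof.* In the first case $N/N_2\le2$, so Theorems 1 and 2 give the claim.

In the second case, $N_2\ge2K$ and $n\le N\le(1+2\varepsilon)n+K+1\le(1+3\varepsilon)n$. Hence $N/N_2\le4/\varepsilon$. By Theorem 1 and monotonicity, the MSE is at most $C\varepsilon^{-1}\Psi((1+\varepsilon)n/K,n)$. Now apply Theorem 2. ∎

### 5.2 Comparison with ABae

Theorem 1 cannot be obtained by a sharper analysis of ABae.

**Proposition 5.1.** *Let $K\ge3$, $N_1\ge\max\{5,\log_2K\}$ and $N_2=KN_1$. There is an instance on which Trim with $\alpha=1/2$ has MSE at most $C/N$, while Algorithm 1 of Kang et al. (2021a), with either setting of sample reuse, has MSE at least $K/(18N)$.*

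*Proof.* Take $p=(\frac12,\frac12,\frac12,0,\dots,0)$. Let the matching values be $+1$ in stratum 1, $-1$ in stratum 2, and fair signs in stratum 3. Then $\mu=0$. Choosing $A=[K]$ gives $\Psi(N_1,N)\le8/(3N)$, so Theorem 1 proves the first claim.

Let $G$ be the event that stratum 3 shows both signs in Stage 1. Then $\Pr(G)\ge1-2(3/4)^{N_1}\ge1/2$. On $G$, only stratum 3 has positive sample variance, so ABae spends all of Stage 2 there. It returns

$$
\frac{\hat p_1-\hat p_2+\hat p_3\hat\mu_3}{\hat p_1+\hat p_2+\hat p_3},
$$

where $\hat p_1$ and $\hat p_2$ are Stage 1 frequencies. The denominator is at most $3$. The difference $\hat p_1-\hat p_2$ has mean zero and variance $1/(2N_1)$. It is independent of the draws from stratum 3, which determine $G$ and, on $G$, the product $\hat p_3\hat\mu_3$. The MSE is therefore at least $\Pr(G)/(18N_1)\ge K/(18N)$. ∎

### 5.3 Practical Considerations

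Formula (2) shows how large Stage 1 must be. Suppose it takes at most half the budget. The oracle rate $s([K])^2/(NP^2)$ is then attained once $KM_{N_1}([K])\le s([K])^2$. For example, it suffices that $N_1p_k\ge\ln K$ for every nonzero $p_k$. The logarithm is unavoidable in general: with a single nonzero rate $p_1$,

$$
\Psi(N_1,N)=\min\Big\{1,\ \frac{1+K(1-p_1)^{N_1}}{Np_1}\Big\}.
$$

The numerical constants and the power of $\varepsilon$ have not been optimized. The finite-sample optimality holds for each $p$ separately, but in the worst case over the value distributions. Our guarantee in terms of the individual $\sigma_k$ (Corollary 4.1) is asymptotic. Finally, the lower bound assumes that the order of the rates is unknown. If a proxy is guaranteed to rank the strata correctly, Theorem 1 still applies, but a smaller error may be possible.

## 6 Appendix

**Lemma 6.1 (Chao and Strawderman, 1972).** *If $B\sim\mathrm{Binomial}(n,p)$ with $n\ge1$ and $p>0$, then*

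$$
\mathbb E\frac1{B+1}=\frac{1-(1-p)^{n+1}}{(n+1)p}\le\frac1{np}.
$$

**Lemma 6.2 (Hoeffding, 1963).** *If $Z_i\in[0,c_i]$ are independent and $x>0$, then*

$$
\Pr\Big(\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|\ge x\Big)\le2\exp\Big(-\frac{2x^2}{\sum_ic_i^2}\Big).
$$

**Lemma 6.3 (Beta Posterior).** *Let $q$ be uniform on $[0,1]$, and suppose its conditional law given $\mathcal G$ is $\mathrm{Beta}(1+x,1+b-x)$. Put $\bar q=\mathbb E[q\mid\mathcal G]$ and $Y=\bar q(1-\bar q)\in[0,1/4]$. Then $\operatorname{Var}(q\mid\mathcal G)=Y/(b+3)$. Moreover, $\mathbb E[Y\mathbf 1_G]\ge\Pr(G)/6$ for every $G\in\mathcal G$ independent of $q$.*

*Proof.* The first claim is the variance formula for the Beta distribution. The second follows from $Y\ge\mathbb E[q(1-q)\mid\mathcal G]$, which is Jensen's inequality, and $\mathbb E[q(1-q)]=1/6$. ∎
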